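# On the bias of Maximum-a-Posteriori estimation with Plug & Play priors: flat modes at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug & Play (PnP) methods regularise an inverse problem with a denoiser that approximates, up to an error $M$, the optimal denoiser of an unknown prior at noise level $\varepsilon$. Laumont et al. proved that PnP stochastic gradient descent (PnP-SGD) ends within $CM^r$ of the stationary points of the smoothed posterior, for an unspecified $r>0$. One may hope that $r=1$ unless the noise level or the observation is exceptional. We prove that this holds for all priors if and only if the kernel of the forward operator has dimension at most one. With two unobserved directions, there is a single prior for which the best exponent tends to zero with $\varepsilon$, for every observation and every regularisation parameter. PnP-SGD incurs this bias almost surely from any initialisation, and no other algorithm avoids it. Each fixed exponent is also ruled out by a smooth positive prior and by a compactly supported prior. The examples come from positive solutions of the planar heat equation whose maxima stay degenerate throughout an interval of time.

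## 1 Introduction

Consider the recovery of an image $x\in\mathbb R^d$, $d\ge2$, from an observation
$$y=Ax+\sigma Z,$$
where $A$ is a matrix, $\sigma>0$ and $Z$ is a standard Gaussian vector. The data carry no information on the component of $x$ in $\ker A$. In the Bayesian approach, this information comes from a prior density $p$.

**Plug & Play priors.** PnP methods [20] access $p$ only through a denoiser. Let $G_\varepsilon$ be the density of $\mathcal N(0,\varepsilon\,\mathrm{Id})$ and let $p_\varepsilon=p*G_\varepsilon$. For $X\sim p$, the minimum mean square error (MMSE) denoiser $D^\star_\varepsilon(x)=\mathbb E[X\mid X+\sqrt\varepsilon Z=x]$ satisfies Tweedie's identities [18]:
$$D^\star_\varepsilon(x)=x+\varepsilon\nabla\log p_\varepsilon(x),\qquad \nabla D^\star_\varepsilon(x)=\varepsilon^{-1}\mathrm{Cov}[X\mid X+\sqrt\varepsilon Z=x].\tag{1}$$
Given a regularisation parameter $\alpha>0$, a maximum-a-posteriori (MAP) estimator is a maximiser of
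$$\Phi_\varepsilon(x)=-\|Ax-y\|^2/(2\sigma^2)+\alpha\log p_\varepsilon(x).$$
We write $\mathsf S_\varepsilon$ for the set of stationary points of $\Phi_\varepsilon$.

**The bias of PnP-SGD.** In practice only an approximation $D_\varepsilon$ of $D^\star_\varepsilon$ is available. Laumont et al. [1] study the recursion
$$X_{k+1}=X_k+\delta_k\Big(\frac{A^\top(y-AX_k)}{\sigma^2}+\frac\alpha\varepsilon\big(D_\varepsilon(X_k)-X_k\big)+Z_{k+1}\Big),\tag{PnP-SGD}$$
where the $Z_k$ are independent standard Gaussian vectors. They prove that, if the iterates stay in a compact set on which $\|D_\varepsilon-D^\star_\varepsilon\|\le M$, then
$$\limsup_{k\to\infty}d(X_k,\mathsf S_\varepsilon)\le CM^r.\tag{2}$$
The exponent $r$ decides how accurate the denoiser has to be. It comes from a Łojasiewicz inequality and is not quantified.

A small exponent at one noise level is easy to arrange. For $p=\frac12\mathcal N(-1,\frac12)+\frac12\mathcal N(1,\frac12)$ on the line and $\varepsilon=\frac12$, the function $\log p_\varepsilon$ has a quartic maximum, which an error $M$ moves by about $M^{1/3}$. This says little about practice, because the degeneracy disappears when $\varepsilon$ changes. The user chooses $\varepsilon$ and the observation is random. The relevant question is therefore the value of $r$ at a typical pair $(\varepsilon,y)$.

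**Contributions.** We show that the answer depends on $\dim\ker A$.

- If $\dim\ker A\le1$, then (2) holds with $r=1$ for every prior, all but countably many $\varepsilon$, and almost every $y$ (Proposition 1).
- If $\dim\ker A\ge2$, there is a prior for which PnP-SGD has a bias of exact order $M^{1/N(\varepsilon)}$, where $N(\varepsilon)\to\infty$ as $\varepsilon\to0$. This holds for every $\varepsilon\le\varepsilon_0$, every $y$, every $\alpha$ and every initial point. It is our main result (Proposition 4).
- For each odd $n\ge3$, a bias of order $M^{1/n}$ occurs at every $\varepsilon\le\varepsilon_0$ for a smooth positive prior, and also for a compactly supported prior (Proposition 4).
- These lower bounds hold for all algorithms, even with access to the denoiser at all noise levels (Proposition 5).

The difficulty is that $p_\varepsilon$ solves the heat equation in $\varepsilon$. A maximum that stays flat imposes a continuum of exact constraints on one initial datum, which must also be nonnegative. Propositions 2 and 3 construct such data.

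Section 2 reviews earlier work. Section 3 contains the results and their proofs. Section 4 applies them to three imaging problems and states their limits.

## 2 A survey of related guarantees

### 2.1 Gradient methods and Plug & Play methods with errors

The bound (2) rests on the analysis of biased stochastic gradient search by Tadić and Doucet [3]. Bolte, Le, Moulines and Pauwels [4] obtain a bound of the same form for nonsmooth semialgebraic functions. In both works the exponent is expressed through the geometry of the objective. Neither considers which geometries can persist under Gaussian smoothing.

For mismatched denoisers in nonconvex problems, the bounds of [5, 6] control stationarity residuals rather than distances. Bounds on distances are known under further structure, such as log-concavity [8] or restricted injectivity and conditioning [7]. Hurault [9] proves convergence to stationarity when the noise level decreases to a positive floor. Both [7] and [9] take the prior behind the MMSE denoiser to be compactly supported, which motivates Proposition 3. The effect of denoiser errors on posterior sampling is studied in [2, 10].

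We know of no earlier lower bound on $r$ that holds on an interval of noise levels.

### 2.2 Stationary points under Gaussian smoothing

In one dimension, multiple zeros of a solution of the heat equation disappear instantly; see Angenent [11]. In higher dimensions, the set where a solution vanishes together with its gradient is small; see Han and Lin [12]. Proposition 1 combines an analytic version of this fact with Sard's theorem and a standard hyperbolicity estimate.

Damon [13] describes the stationary points of generic solutions. Enciso, García-Ferrero and Peralta-Salas [14] prescribe the path of a local maximum up to a small error. Degeneracy does not survive small errors, so the constructions below are exact.

## 3 PnP maximum-a-posteriori estimation: upper and lower bounds

### 3.1 Assumptions and known results

**H1.** The step sizes are positive, $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$.

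**H2.** There are $\varepsilon_0>0$ and a function $M$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $R>0$, the map $D_\varepsilon$ is $L_\varepsilon$-Lipschitz and $\|D_\varepsilon-D^\star_\varepsilon\|\le M(R)$ on $\overline B(0,R)$.

We say that H2 holds *uniformly* if $L_\varepsilon$ does not depend on $\varepsilon$. This is the form assumed in [1], although the proof of (2) uses only one level.

For a compact set $\mathsf K\subset\overline B(0,R)$, let $\mathsf A_{\mathsf K}$ be the event that $X_k\in\mathsf K$ for all large $k$. We call $r$ *admissible* at $(\varepsilon,y)$ if, for each such $\mathsf K$ and $R$, there is a constant $C$ such that (2) holds with $M=M(R)$, almost surely on $\mathsf A_{\mathsf K}$, for every denoiser satisfying H2. In [1] the distance is taken to $\mathsf S_\varepsilon\cap\mathsf K$. That distance is at least as large, so our lower bounds apply to it.

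We use three published results, all under H1.

**(A)** ([3, Theorem 2.1(iii)], as applied in [1, Proposition 3].) Under H2, for each $\mathsf K$ there are $C$ and $r>0$, independent of the denoiser, such that (2) holds almost surely on $\mathsf A_{\mathsf K}$.

**(B)** ([15, Sections 4 and 5].) Let $X_{k+1}=X_k+\delta_k(f(X_k)+Z_{k+1})$ with $f$ Lipschitz. Almost surely, if $(X_k)$ is bounded, then its set of cluster points is compact, connected and invariant under the flow of $\dot x=f(x)$.

**(C)** ([16, Proposition 3].) If moreover $f=-\nabla V$ with $V\ge0$, then almost surely $V(X_k)$ converges and $\nabla V(X_k)\to0$.

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 3.2 At most one unobserved direction

**Proposition 1.** *Assume H1 and $\dim\ker A\le1$, and let $p$ be any prior. There is a countable set $\mathsf E$, empty if $A$ is injective, such that for every $\varepsilon\notin\mathsf E$, every $\alpha>0$ and Lebesgue almost every $y$, the exponent $r=1$ is admissible.*

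*Proof.* We first show that $\nabla^2\Phi_\varepsilon$ is invertible on $\mathsf S_\varepsilon$. Let $P$ be the orthogonal projection onto $\mathsf V=(\ker A)^\perp$, and set
$$\Psi(x)=A^\top Ax/\sigma^2-\alpha P\nabla\log p_\varepsilon(x),\qquad \bar y=A^\top y/\sigma^2 .$$
Then $P\nabla\Phi_\varepsilon=\bar y-\Psi$. The map $y\mapsto\bar y$ is linear and onto $\mathsf V$, so it suffices to exclude a null set of $\bar y\in\mathsf V$. If $A$ is injective, the claim is Sard's theorem for $\Psi$.

Now let $\ker A=\mathbb Rv$ and $f(t,x)=\partial_vp_t(x)$. This is a real-analytic solution of the heat equation on $(0,\infty)\times\mathbb R^d$. For each $t$, the function $f(t,\cdot)$ is not identically zero, since $p_t$ is positive and integrable. The analytic set
$$\Sigma=\{(t,x):f=0,\ \nabla_xf=0\}$$
is a countable union of connected analytic submanifolds [19], none of which is open.

Suppose that one of them has dimension $d$. If $t$ is constant on it, then $f(t,\cdot)$ vanishes on an open set, which is impossible. Otherwise its normal has a nonzero spatial component near some point, so it is noncharacteristic there. The full gradient of $f$ is normal to it and has zero spatial part, so it vanishes. Uniqueness in the Cauchy–Kovalevskaya theorem gives $f\equiv0$, which is again impossible. Hence all the submanifolds have dimension at most $d-1$.

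Let $\mathsf E$ be the set of values of $t$ on those submanifolds where $t$ is constant. For $\varepsilon\notin\mathsf E$, the hyperplane $\{t=\varepsilon\}$ meets each submanifold in a proper analytic subset. The slice $\Sigma_\varepsilon$ thus has zero $(d-1)$-dimensional measure, and $\Psi(\Sigma_\varepsilon)$ is null in $\mathsf V$. By Sard's theorem, the critical values of $\Psi$ on the hypersurface $\mathsf N=\{f(\varepsilon,\cdot)=0\}\setminus\Sigma_\varepsilon$ also form a null set.

Take $\bar y$ outside these two sets and $x\in\mathsf S_\varepsilon$, so that $x\in\mathsf N$. Suppose that $\nabla^2\Phi_\varepsilon(x)h=0$. The component along $v$ says that $h$ is tangent to $\mathsf N$, and the other components say that $\mathrm d\Psi(x)h=0$. Hence $h=0$, which proves the claim.

We now deduce the linear bound. The set $\mathsf S'=\mathsf S_\varepsilon\cap(\mathsf K+\overline B(0,1))$ is finite. Let $\lambda>0$ bound from below the absolute eigenvalues of the Hessians at its points. Choose $\rho\le1$ such that the balls $\overline B(x^*,\rho)$, $x^*\in\mathsf S'$, are disjoint and on each of them
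$$\|\nabla\Phi_\varepsilon(x)-H(x-x^*)\|\le\tfrac\lambda4\|x-x^*\|,\qquad H=\nabla^2\Phi_\varepsilon(x^*).$$
By (A) and (B), there is $M_0>0$ such that, if $M(R)\le M_0$, the cluster set $\Omega$ lies in one of these balls almost surely on $\mathsf A_{\mathsf K}$.

Put $s=\max_{x\in\Omega}\|x-x^*\|$. On $\Omega$, the drift of PnP-SGD equals $H(x-x^*)+g(x)$ with $\|g\|\le\lambda s/4+\alpha M(R)/\varepsilon$. Each point of $\Omega$ lies on a complete orbit $x(\cdot)$ in $\Omega$. If $P_\pm$ are the positive and negative spectral projections of $H$, variation of constants gives
$$x(0)-x^*=\int_{-\infty}^0e^{-\tau H}P_-g(x(\tau))\,\mathrm d\tau-\int_0^\infty e^{-\tau H}P_+g(x(\tau))\,\mathrm d\tau .$$
Thus $s\le s/2+2\alpha M(R)/(\lambda\varepsilon)$, that is, $s\le4\alpha M(R)/(\lambda\varepsilon)$.

Finally, $\Phi_\varepsilon$ attains its maximum, so $d(\cdot,\mathsf S_\varepsilon)$ is bounded on $\mathsf K$. Enlarging $C$ covers the case $M(R)>M_0$. ∎

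### 3.3 Priors whose modes stay flat

In this section $x=(a,b)\in\mathbb R^2$, all densities $u$ are even in each variable, and $u_t=u*G_t$. A *flat mode of order $n$* of $u_t$ is a global maximiser $(0,b^*)$ such that $\partial_a^2u_t(0,b^*)<0$ and $\partial_bu_t(0,\cdot)$ has a zero of order exactly $n$ at $b^*$.

We will use the following observation. An even, nonnegative function on $\mathbb R$ that decreases to zero in $|a|$ is a mixture of indicators of symmetric intervals. If it is not zero, its Gaussian smoothing therefore has a negative derivative on $(0,\infty)$ and a negative second derivative at $0$.

**Proposition 2.** *Let $n_1,n_2,\dots\ge3$ be odd integers, and let $n_0=0$. There are a probability density $u$ on $\mathbb R^2$ and times $t_0>t_1>\dots\to0$ with the following properties.*

1. *For $t\in(t_i,t_{i-1})$, the stationary points of $u_t$ are two flat modes of order $n_i$ and a nondegenerate saddle at the origin. For $t=t_{i-1}$, the only stationary point is a flat mode of order $1+2n_{i-1}+2n_i$.*
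2. *For all $t>0$, we have $a\,\partial_au_t<0$ when $a\neq0$, and $\partial_a^2u_t<0$ when $a=0$.*
3. *For all $t>0$, the MMSE denoiser of $u$ at level $t$ is $L$-Lipschitz, where $L\ge1$ is an absolute constant. Moreover $\nabla\log u_t(x)+x/(1+t)$ is bounded in $x$.*

*Proof.* We prescribe $u_t$ on the axis $a=0$ for all $t$, recover $u$ from these values, and check that it is positive.

We look for $u$ in the form $QG_1$. Put $\theta=t/(1+t)$ and $w=x/(1+t)$. The identity $G_1(\tilde x)G_t(x-\tilde x)=G_{1+t}(x)G_\theta(\tilde x-w)$ gives
$$u_t(x)=G_{1+t}(x)\,\mathbb E\,Q(w+\sqrt\theta Z).\tag{3}$$
On the axis, we regard the expectation as a function of $\theta$ and $z=w_2^2/2$, and call it the *trace* of $Q$.

In the variable $z$, the operator $\frac12\partial_{w_2}^2$ becomes $\mathcal B=z\partial_z^2+\frac12\partial_z$. Hence, for $\nu>-\frac12$ and a polynomial $f$,
$$\frac{|a|^{2\nu}}{\mathbb E|Z_1|^{2\nu}}\,f(b^2/2)\quad\text{has trace}\quad\theta^\nu e^{\theta\mathcal B}f .\tag{4}$$
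On polynomials in $z$, the operator $\mathcal I=\sum_{r\ge0}(1-\theta)^r\partial_z^r$ satisfies
$$\partial_z\big(e^{-z/(1-\theta)}\mathcal If\big)=-(1-\theta)^{-1}e^{-z/(1-\theta)}f .\tag{5}$$
On the axis, $G_{1+t}$ is proportional to $e^{-z/(1-\theta)}$. A trace of the form $\mathcal If$ therefore places stationary points at the zeros of $f$.

*Step 1: polynomials with positive coefficients.* For a finitely supported multi-index $j$ with $0\le j_i\le n_i$, set
$$P_j=e^{-\theta\mathcal B}\,\mathcal I\prod_i\big(z-\tfrac12+\lambda_i\theta\big)^{j_i}=\sum_{m+l\le|j|}P_j^{m,l}\theta^mz^l .$$
The degree bound holds because neither operator raises the total degree in $(\theta,z)$. We choose $\lambda_1,\lambda_2,\dots\ge1$ successively so that $P_j^{m,l}>0$ whenever $m+l\le|j|$.

We have $P_0=1$. Let $i$ be the last index with $j_i\ne0$, let $k=j_i$, and let $j'$ be $j$ with this entry set to zero. Both operators commute with multiplication by $\theta$. Hence $P_j^{m,l}$ is a polynomial in $\lambda_i$ of degree at most $\min(m,k)$.

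- If $m\ge k$, the coefficient of $\lambda_i^k$ is $P_{j'}^{m-k,l}$, which is positive by induction.
- If $m<k$, put $q=|j|-m\ge l$. The coefficient of $\lambda_i^m$ is $\binom km$ times the coefficient of $z^l$ in $\sum_r\partial_z^r(z-\frac12)^q$. It equals
$$\binom km\frac{q!}{l!}\sum_{r=0}^{q-l}\frac{(-1/2)^r}{r!}>0 .$$

Only finitely many $j$ have last index $i$, so a large $\lambda_i$ works for all of them.

*Step 2: the density.* Let $\beta_i=2^{-i-5}/n_i$. For parameters $0<\kappa_i\le\gamma_i$, to be fixed in Step 3, define
$$W_i=1+\gamma_i\theta^{-\beta_i}\big(z-\tfrac12+\lambda_i\theta\big)+\kappa_i\theta^{-2\beta_i},\qquad\Pi_J=\prod_{i\le J}W_i^{n_i}.$$
For multi-indices $j,h$ with $j_i+h_i\le n_i$, put
$$c_{j,h}=\prod_i\frac{n_i!\,\gamma_i^{j_i}\kappa_i^{h_i}}{j_i!\,h_i!\,(n_i-j_i-h_i)!},\qquad\mu_{j,h}=\frac14+\sum_i\beta_i(j_i+2h_i)\in\Big[\frac14,\frac5{16}\Big],$$
$$R_{j,h}=\sum_{m+l\le|j|}P_j^{m,l}\,\frac{a^{2m}(b^2/2)^l}{\mathbb E|Z_1|^{2m-2\mu_{j,h}}},\qquad T_{j,h}=c_{j,h}|a|^{-2\mu_{j,h}}R_{j,h}.$$
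Let $Q_J$ be the sum of the $T_{j,h}$ over all $j,h$ supported in $\{1,\dots,J\}$. It is positive and increases with $J$. By (4) and the multinomial theorem,
$$Q_J\quad\text{has trace}\quad\theta^{-1/4}\,\mathcal I\,\Pi_J .\tag{6}$$

We next bound $\nabla\log Q_J$. Put $\varrho=(1+a^2+b^2)^{1/2}$. Let $j\ne0$ have last index $i$, and let $j^-$ be $j$ with $j_i$ lowered by one. We write $C_i$ for constants that depend only on $n_1,\dots,n_i$ and $\lambda_1,\dots,\lambda_i$.

By Step 1, $R_{j,h}$ is comparable to $\varrho^{2|j|}$ and $R_{j^-,h}$ is comparable to $\varrho^{2|j|-2}$, with constants $C_i$. Also $c_{j,h}\le n_i\gamma_ic_{j^-,h}$. Hence
$$\|\nabla R_{j,h}\|\le C_iR_{j,h}/\varrho,\qquad T_{j,h}\le C_i\gamma_i|a|^{-2\beta_i}\varrho^2\,T_{j^-,h}.$$
Together these give
$$c_{j,h}|a|^{-2\mu_{j,h}}\|\nabla R_{j,h}\|\le C_i\gamma_i^{1/2}|a|^{-\beta_i}\big(T_{j,h}T_{j^-,h}\big)^{1/2}.$$
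By the Cauchy–Schwarz inequality, the sum over all $(j,h)$ such that $j$ has last index $i$ is at most $C_i\gamma_i^{1/2}|a|^{-\beta_i}Q_J$. With this last constant $C_i$, we require
$$C_i\gamma_i^{1/2}\le2^{-i-3},\qquad n_i\lambda_i\gamma_i\le2^{-i}.\tag{7}$$
For $a\ne0$ we then obtain
$$\nabla\log Q_J=(-2\bar\mu/a,\,0)+E,\qquad\|E\|\le\tfrac18\max(1,|a|^{-1/32}),\tag{8}$$
where $\bar\mu(a,b)\in[\frac14,\frac5{16}]$ is a weighted mean of the $\mu_{j,h}$. In particular,
$$-\tfrac34\le a\,\partial_a\log Q_J\le0\quad(0<|a|\le1),\qquad|\partial_a\log Q_J|\le\tfrac34\quad(|a|\ge1).\tag{9}$$

Evaluating (6) at $\theta=1$ and $z=0$ gives $\int Q_JG_1=\Pi_J(1,0)$, which is bounded in $J$ by (7). So $Q_JG_1$ increases to an integrable function. Let $u$ be its normalisation. By (9), $u$ is nonincreasing in $|a|$, which proves property 2.

*Step 3: the stationary points.* We have $W_i=\gamma_i\theta^{-\beta_i}(z-\chi_i(\theta))$, where
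$$\chi_i(\theta)=\tfrac12-\lambda_i\theta-\gamma_i^{-1}\theta^{\beta_i}-(\kappa_i/\gamma_i)\theta^{-\beta_i}.$$
This is a strictly concave function of $\log\theta$. We make it vanish at two consecutive terms of a sequence $\theta_0>\theta_1>\dots\to0$.

Choose the sequence so that, for all $i\ge1$:

- $\lambda_i\theta_{i-1}\le\frac14$;
- $\theta_i^{\beta_i}\le\frac14\theta_{i-1}^{\beta_i}$;
- every $\gamma_i\le8\theta_{i-1}^{\beta_i}$ satisfies (7).

Each condition only asks a term to be small given the earlier terms. Write $s_0=\theta_{i-1}^{\beta_i}$, $s_1=\theta_i^{\beta_i}$, $g_0=\frac12-\lambda_i\theta_{i-1}$ and $g_1=\frac12-\lambda_i\theta_i$, so that $\frac14\le g_0\le g_1\le\frac12$. The equations $\chi_i(\theta_{i-1})=\chi_i(\theta_i)=0$ have the solution
$$\frac1{\gamma_i}=\frac{g_0s_0-g_1s_1}{s_0^2-s_1^2}\ge\frac1{8s_0},\qquad\frac{\kappa_i}{\gamma_i}=\frac{s_0s_1(g_1s_0-g_0s_1)}{s_0^2-s_1^2}\in(0,1).$$
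These parameters meet the requirements of Step 2. By concavity, $\chi_i$ is positive on $(\theta_i,\theta_{i-1})$ and negative outside $[\theta_i,\theta_{i-1}]$. Put $t_i=\theta_i/(1-\theta_i)$.

For fixed $\theta$, (7) shows that $\sum_in_i|W_i-1|$ converges locally uniformly in $z\in\mathbb C$. So $\Pi_J$ converges to an entire function $\Pi$ of $z$, whose zeros are those of its factors. Combining (3), (5) and (6), and letting $J\to\infty$, we get
$$\partial_bu_t(0,b)=-c_t\,b\,e^{-b^2/(2(1+t))}\;\Pi\Big(\theta,\frac{b^2}{2(1+t)^2}\Big),\qquad c_t>0 .\tag{10}$$

If $t\in(t_i,t_{i-1})$, all factors other than $W_i$ are positive for $z\ge0$. Thus (10) has a simple zero at $0$, and zeros of odd order $n_i$ at $\pm(1+t)\sqrt{2\chi_i(\theta)}$. It is negative for large $b$.

If $t=t_{i-1}$, then $W_i$ is a positive multiple of $z$, and so is $W_{i-1}$ when $i\ge2$. All other factors are positive. The only zero of (10) is $b=0$, and it has order $1+2n_{i-1}+2n_i$. Together with property 2, this proves property 1.

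*Step 4: the denoiser.* Let $(a,b)$ be random with density proportional to $Q_J\,G_\theta(\cdot-w)$. We claim that
$$\mathbb E\|(a,b)-w\|^2\le L\theta\tag{11}$$
for an absolute constant $L$.

By symmetry, assume $w_1\ge0$. Put $s=\sqrt\theta$, $a_0=\max(w_1,s)$ and $\zeta=(a-w_1)/s$. By (9), we have $|\partial_a\log Q_J|\le1/s$ for $|a|\ge s$, and $Q_J(a,b)\le|a/s|^{-3/4}Q_J(s,b)$ for $|a|\le s$. Therefore
$$Q_J(a,b)\le\max(1,|a/s|^{-3/4})\,e^{1+|\zeta|}\,Q_J(a_0,b).$$
For $a\in[a_0,a_0+s]$ we also have $Q_J(a,b)\ge e^{-1}Q_J(a_0,b)$ and $|\zeta|\le2$. So the conditional density of $\zeta$ given $b$ is at most
$$C\max(1,|\zeta+w_1/s|^{-3/4})\,e^{|\zeta|-\zeta^2/2}.$$
Since $\frac34+\frac1{16}<1$, this gives $\mathbb E(a-w_1)^2\le C\theta$ and $\mathbb E|a|^{-1/16}\le C\theta^{-1/32}$.

Integrating by parts in $b$ and using (8), we find
$$\mathbb E(b-w_2)^2=\theta+\theta\,\mathbb E[(b-w_2)\partial_b\log Q_J]\le\theta+\tfrac12\mathbb E(b-w_2)^2+C\theta^{2-1/32}.$$
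This proves (11).

By monotone convergence, (11) also holds for the law of $X\sim u$ given $X+\sqrt tZ=x$. The covariance of this law has norm at most $Lt$, and its mean is within $\sqrt L$ of $x/(1+t)$. Property 3 now follows from (1). ∎

The density above has unbounded support. The next construction shows that bounded pixel values do not prevent flat modes.

**Proposition 3.** *Let $n\ge3$ be odd. There are a compactly supported probability density $u$ on $\mathbb R^2$ and $t_0>0$ such that, for every $t\in(0,t_0]$, the global maximisers of $u_t$ are two flat modes of order $n$.*

*Proof.* We look for $u$ proportional to $|a|\,\rho(v,z)$, where now $v=a^2/2$ and $z=b^2/2$. Then $u_t(0,\xi)$ is a positive multiple, depending only on $t$, of
$$\langle\rho\rangle=\int_{\mathbb R}\int_0^\infty\rho\;e^{-v/t-(\xi-b)^2/(2t)}\,\mathrm dv\,\mathrm db .$$

*Step 1: the values on the axis.* Let $f(v,b)$ be compactly supported, absolutely continuous in each variable, and zero at $v=0$. Integration by parts gives
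$$\langle\partial_vf\rangle=t^{-1}\langle f\rangle,\qquad\langle(b\partial_v-\partial_b)f\rangle=(\xi/t)\langle f\rangle .$$
We also have $\langle\partial_bf\rangle=\partial_\xi\langle f\rangle$, with no condition at $v=0$.

Put $\mathcal D=\partial_v-\partial_z$ and $\mathcal W=z\mathcal D^2-\frac12\mathcal D-c_0\partial_v^2$, where $c_0\in(0,1)$ is chosen below. On functions of $(v,z)$ we have $b\partial_v-\partial_b=b\mathcal D$ and $(b\partial_v-\partial_b)^2=2z\mathcal D^2-\mathcal D$. Hence
$$\langle\mathcal Wf\rangle=\frac{\xi^2/2-c_0}{t^2}\langle f\rangle,\qquad\partial_\xi\langle\mathcal Df\rangle=\frac\xi t\langle\partial_zf\rangle ,\tag{12}$$
provided the boundary terms vanish.

Let $g(v)=v_+^{2n-3/4}(1-v)_+^{4n}$ and $\ell=(1-z)_+$. For $0\le j,k\le n$, define
$$f_j=(\partial_v\mathcal D)^{n-j}(-\partial_z)^j\big(g\,\ell^{4n}\big),\qquad\rho_k=\sum_{j=k}^n\frac{\mathcal W^{j-k}f_j}{(j-k)!},\qquad\rho=\sum_{k=0}^n\frac{\Lambda^k}{k!}\,\rho_k(v-k\tau,z),$$
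where $\tau,\Lambda>0$ are chosen below. At most $2n$ derivatives fall on $g$, and at most $3n$ on $\ell^{4n}$. So all terms are integrable and all boundary terms vanish.

By (12) and the binomial theorem,
$$\langle\rho\rangle=\sum_{j=0}^n\frac{\omega^j}{j!}\langle f_j\rangle,\qquad\omega=\frac{\xi^2/2-c_0}{t^2}+\Lambda e^{-\tau/t}.$$
Moreover $\partial_\xi\omega=\xi/t^2$, and $\partial_\xi\langle f_j\rangle=-(\xi/t^2)\langle f_{j+1}\rangle$ for $j<n$. The derivative of the sum therefore telescopes:
$$\partial_\xi\langle\rho\rangle=\frac{\omega^n}{n!}\,\partial_\xi\langle f_n\rangle .$$
The function $f_n$ is a positive multiple of $g\,\ell^{3n}$, so $\partial_\xi\langle f_n\rangle<0$ for $\xi>0$. For small $t$, the maximisers of $\langle\rho\rangle$ are thus the two zeros
$$\pm\xi_t=\pm\big(2c_0-2\Lambda t^2e^{-\tau/t}\big)^{1/2}$$
of $\omega$. The derivative vanishes there to order exactly $n$.

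*Step 2: positivity.* Put $m=n-k$. The $j$-th term of $\rho_k$ applies to $g\,\ell^{4n}$ an operator of order $2m+j$ with polynomial coefficients, and of order $2m$ in $v$. Hence
$$\rho_k=\sum_{i=0}^{2m}g^{(i)}(v)\,\ell^{\,n+2k+i}\,\pi_{k,i}(z)\tag{13}$$
for some polynomials $\pi_{k,i}$.

Only the principal part of the term $j=n$ contributes to $\pi_{k,i}(1)$. So $\pi_{k,i}(1)$ is a positive multiple of the coefficient of $s^i$ in $((1+s)^2-c_0s^2)^m$, and it is positive. The last polynomial is
$$\pi_{k,2m}(z)=\sum_{j=k}^n\frac{(4n)!}{(4n-j)!}\,\frac{(z-c_0)^{j-k}}{(j-k)!}\,(1-z)^{n-j}.$$
It is positive on $[0,1]$ when $c_0=0$. Fix $c_0>0$ so small that this remains true for all $k$. Then fix $\ell_0>0$ such that all the $\pi_{k,i}$ are positive on $[1-\ell_0,1]$.

As $v\downarrow0$, each $g^{(i)}(v)$ with $i\le2n$ is equivalent to a positive multiple of $v^{2n-3/4-i}$. For small $v$, all terms of (13) are therefore nonnegative when $\ell\le\ell_0$, and the term $i=2m$ dominates when $\ell\ge\ell_0$. So there is $v_0\in(0,\frac12)$ such that
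$$\rho_k\ge0\quad\text{unless }k<n\text{ and }v\in[v_0,1].$$

Put $\tau=v_0/(2n)$ and $I=[v_0/2,1-\tau]$. Since $g'^2\le Cg$, for $v\ge v_0/2$ and $\ell\le\ell_0$ formula (13) gives
$$\rho_k\ge\ell^{n+2k}\big(cg-C\ell|g'|-C\ell^2\big)\ge\ell^{n+2k}\big(\tfrac c2g-C\ell^2\big).$$
Consequently $\rho_k\ge-C\ell^{n+2k+2}$ everywhere. As $g$ is bounded below on $I$, there is also $\ell_1>0$ such that $\rho_k\ge c\,\ell^{n+2k}$ for $v\in I$ and $\ell\le\ell_1$. For $k=n$, this last bound holds for all $\ell$. None of these constants depends on $\Lambda$.

Suppose that the $k$-th term of $\rho$ is negative at $(v,z)$. Then $k<n$ and $v-k\tau\in[v_0,1]$, so $v-k'\tau\in I$ for all $k<k'\le n$. For large $\Lambda$ there are two cases.

- If $\ell\le\ell_1$, the term $k+1$ outweighs the term $k$.
- If $\ell\ge\ell_1$, the term $n$ outweighs all the negative terms together.

Thus $\rho\ge0$ for large $\Lambda$, and we normalise $u$.

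*Step 3: the maximisers lie on the axis.* By (13), $u=|a|^{-1/2}\varphi(b)+h(a,b)$. Here $\varphi\ge0$ is continuous, compactly supported and nonzero, and $h$ is bounded and even in $a$. With $\gamma=|\cdot|^{-1/2}*G_1$, we get
$$u_t=t^{-1/4}\gamma(a/\sqrt t)\,\varphi_t(b)+h_t,\qquad|h_t|\le C,\quad|\partial_ah_t|\le C|a|/t .$$
The function $\gamma$ tends to $0$ at infinity. For small $t$, a maximiser of $u_t$ therefore satisfies $|a|\le C\sqrt t$ and $\varphi_t(b)\ge c$. In that region,
$$a^{-1}\partial_au_t\le-ct^{-5/4}+Ct^{-1}<0,$$
where the left side is read as $\partial_a^2u_t$ at $a=0$. Every maximiser thus has $a=0$ and $\partial_a^2u_t<0$. Step 1 concludes the proof. ∎

### 3.4 Lower bounds for PnP-SGD and for all algorithms

**Proposition 4.** *Assume H1 and $\dim\ker A\ge2$. Let $\varepsilon_0>0$ and let $n\ge3$ be odd. There are a prior $p$ and odd integers $N(\varepsilon)\ge3$ of each of the following three types.*

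- **(a)** *$N(\varepsilon)\to\infty$ as $\varepsilon\to0$.*
- **(b)** *$N\equiv n$, and $p$ is positive, real-analytic and bounded, with bounded gradient.*
- **(c)** *$N\equiv n$, and $p$ has compact support.*

*In each case, for every $M>0$ there is a family $(D_\varepsilon)_{\varepsilon\le\varepsilon_0}$ that satisfies H2 with $M(\cdot)\equiv M$. Its Lipschitz constants do not depend on $M$, and H2 holds uniformly in cases (a) and (b).*

*For every $\varepsilon\in(0,\varepsilon_0]$ there are $c_\varepsilon,M_\varepsilon>0$ such that, for all $M\le M_\varepsilon$, all $y$, all $\alpha>0$ and all $X_0$, PnP-SGD converges to a point $X_\infty$ with*
$$c_\varepsilon M^{1/N(\varepsilon)}\le d(X_\infty,\mathsf S_\varepsilon)\le2c_\varepsilon M^{1/N(\varepsilon)}.\tag{14}$$
*This holds almost surely in cases (a) and (b), and with positive probability in case (c). In particular, no exponent $r>1/N(\varepsilon)$ is admissible at $(\varepsilon,y)$.*

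*Proof. Step 1: the prior.* Take orthonormal coordinates $x=(a,b,x')$ whose first two directions lie in $\ker A$. Let $e$ be the unit vector of the $b$-axis. Set $p(x)=u(a,b)\,p'(x')$, with the following choices.

- **(a)** $u$ is given by Proposition 2 with $n_i=2i+1$, and $p'$ is standard Gaussian.
- **(b)** $u=\tilde u_s$, where $\tilde u$ is given by Proposition 2 with $n_1=n$, and $s\in(t_1,t_0)$. We replace $t_0$ by $(t_0-s)/2$, and $p'$ is standard Gaussian.
- **(c)** $u$ is given by Proposition 3, and $p'$ is uniform on a ball.

In each case we dilate $u$ so that $t_0$ becomes $\varepsilon_0$. This leaves the Lipschitz constants of the denoisers unchanged. Let $N(\varepsilon)$ be the order of the flat modes of $u_\varepsilon$.

In case (a), $D^\star_\varepsilon$ is $L$-Lipschitz. The same holds in case (b): by (1), the denoiser of $\tilde u_s$ at level $t$ is a convex combination of the identity and the denoiser of $\tilde u$ at level $s+t$. In case (c), (1) gives $L_\varepsilon\le\mathrm{diam}(\operatorname{supp}p)^2/\varepsilon$. In all cases, $\Gamma=\sup_{\varepsilon\le\varepsilon_0}\varepsilon L_\varepsilon$ is finite and $\log p_\varepsilon(x)\le C-c\|x\|^2$.

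The objective $\Phi_\varepsilon$ is the sum of $\alpha\log u_\varepsilon(a,b)$ and a function of $x'$. The latter is concave, analytic and tends to $-\infty$, so it has exactly one stationary point $x'_*$. In cases (a) and (b) it is a negative definite quadratic.

*Step 2: the denoiser.* Put $\eta=M/\Gamma$ and $p^\eta\propto e^{\eta b}p$. This is a probability density, by the decay of $p_\varepsilon$. Let $D_\varepsilon$ be its exact MMSE denoiser. Completing the square gives
$$p^\eta_\varepsilon(x)\propto e^{\eta b}\,p_\varepsilon(x+\varepsilon\eta e),\qquad D_\varepsilon(x)=D^\star_\varepsilon(x+\varepsilon\eta e).$$
So H2 holds as stated. PnP-SGD is then an unbiased stochastic gradient ascent on the objective $\Phi^\eta_\varepsilon$ associated with $p^\eta$.

*Step 3: displacement of the modes.* Write $N=N(\varepsilon)$ and $\psi=\partial_b\log u_\varepsilon(0,\cdot)$. At a flat mode $(0,b^*)$, we have $\psi(b^*+s)=-\kappa s^N(1+O(s))$ for some $\kappa>0$. When there are two modes, symmetry gives the same $\kappa$ at both.

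Since $\partial_a^2u_\varepsilon(0,b^*)<0$ and $u_\varepsilon$ is even in $a$, the stationary points of $\Phi^\eta_\varepsilon$ near $(0,b^*,x'_*)$ are given by
$$a=0,\qquad x'=x'_*,\qquad\psi(b+\varepsilon\eta)=-\eta .\tag{15}$$
For small $\eta\ge0$ there is exactly one such point, because $\psi$ is strictly decreasing near $b^*$. As $N\ge3$, it satisfies
$$b=b^*+(\eta/\kappa)^{1/N}(1+o(1)).$$
We call it a *displaced mode*. The point $(0,b^*,x'_*)$ is isolated in $\mathsf S_\varepsilon$. So, for small $M$, the displaced modes satisfy (14), with constants that do not depend on $y$ or $\alpha$.

By the quadratic decay of $\log u_\varepsilon$, every global maximiser of $\Phi^\eta_\varepsilon$ is a displaced mode when $M$ is small.

*Step 4: convergence in cases (a) and (b).* By property 2 of Proposition 2, the equations (15) describe all stationary points of $\Phi^\eta_\varepsilon$. By property 3, $|\psi|\to\infty$ at infinity. For small $M$, the stationary points are therefore the displaced modes and at most one saddle. The Hessian $H$ at this saddle is block diagonal, positive along $e$ and negative definite on $e^\perp$.

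Let $V=\max\Phi^\eta_\varepsilon-\Phi^\eta_\varepsilon$. By (C) and coercivity, $(X_k)$ is almost surely bounded and its cluster points are stationary. By (B), it converges. It remains to exclude the saddle. Results of this kind are classical [17], and we give a direct argument.

Let $q(h)=\langle h,e\rangle^2-\|h-\langle h,e\rangle e\|^2$. There is $\lambda>0$ such that
$$q(h+\delta H'h)\ge q(h)+\lambda\delta\|h\|^2$$
for all $h$, all small $\delta$, and all $H'$ close to $H$. Take a small closed ball $\mathsf B$ around the saddle and a large $k$.

Suppose that two sequences, driven by the same $(Z_j)_{j>k}$, stay in $\mathsf B$ from time $k$ on. Their difference satisfies $h_{j+1}=h_j+\delta_jH_jh_j$, where $H_j$ is an average of Hessians in $\mathsf B$. If $h_k$ is a nonzero multiple of $e$, then
$$q(h_j)\ge q(h_k)\prod_{k\le i<j}(1+\lambda\delta_i)\to\infty,$$
which is impossible.

Given $(Z_j)_{j>k}$, the values of $X_k$ for which the sequence stays in $\mathsf B$ thus form a closed set that meets each line parallel to $e$ at most once. This set is Lebesgue null. Now $X_k$ has a density and is independent of $(Z_j)_{j>k}$. A union over $k$ shows that convergence to the saddle has probability zero.

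*Step 5: convergence in case (c).* Define $V$ as above. The global maximisers of $\Phi^\eta_\varepsilon$ are isolated stationary points. So there is $\nu>0$ such that $\{V\le\nu\}$ contains no other stationary point.

Since $\nabla V$ is Lipschitz, $U_k=V(X_k)+C\sum_{j\ge k}\delta_j^2$ is a nonnegative supermartingale for large $k$. Since $X_k$ has a positive density, $\mathbb P(U_k\le\nu/2)>0$ for some such $k$. On this event, the maximal inequality gives $\sup_{j\ge k}U_j\le\nu$ with conditional probability at least $\frac12$. By (B) and (C), the sequence then converges to a displaced mode.

The last assertion of the proposition follows by taking for $\mathsf K$ a ball that contains $\mathsf S_\varepsilon$ in its interior, and letting $M\to0$. ∎

The denoiser used above is exact for a nearby prior. Le Cam's two-point argument therefore extends the bound to all methods.

**Proposition 5.** *In each case of Proposition 4, there is $c'>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $M\le M_\varepsilon$. Consider any randomised procedure that receives $A,\sigma,y,\alpha,\varepsilon$, a family of denoisers at all levels in $(0,\varepsilon_0]$ with error at most $M$, and at most $c'M^{-2}$ independent samples of the prior.*

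*For one of the priors $p$ and $p^\eta$, and with the denoisers of Proposition 4, its output is at distance at least $\frac12c_\varepsilon M^{1/N(\varepsilon)}$ from every MAP estimator with probability at least $\frac13$.*

*Proof.* The family $(D_\varepsilon)$ has error at most $M$ for $p$ and zero error for $p^\eta$. Since $p$ is even in $b$,
$$\mathrm{KL}(p\,\|\,p^\eta)=\log\int e^{\eta b}p\le C\eta^2 ,$$
where we may assume $M_\varepsilon\le1$. By Pinsker's inequality, for small $c'$ the laws of the output under the two priors are within $\frac13$ in total variation.

By Step 3 above, the two sets of MAP estimators are at distance at least $c_\varepsilon M^{1/N(\varepsilon)}$. The two events on which the procedure succeeds are therefore disjoint. Their probabilities, each under its own prior, sum to at most $\frac43$. One of them is thus at most $\frac23$. ∎

The posterior mean behaves differently. For $\alpha=1$, the means of the two smoothed posteriors differ by $\big(\int b\,p^\eta\big)e$, which is $O(M)$. So the same denoiser error moves the MMSE estimator by $O(M)$ and the MAP estimator by an amount of order $M^{1/N(\varepsilon)}$. This complements the observation in [1] that MMSE estimation is well posed under weaker conditions than MAP estimation.

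## 4 Consequences for three imaging problems

**Denoising.** Here $A=\mathrm{Id}$, and $y$ has a density. Proposition 1 improves (2) to $r=1$, almost surely in $y$, for every prior and every noise level.

**Deblurring.** Consider the $9\times9$ uniform blur of [1] on $s\times s$ images, with $s\ge9$. With periodic boundary conditions, the operator is injective exactly when $3\nmid s$, and then Proposition 1 applies. If $3\mid s$, or if only pixels with a complete neighbourhood are observed, the kernel has dimension at least two and Proposition 4 applies.

**Inpainting.** With Gaussian noise and one hidden pixel, $r=1$ at almost every $(\varepsilon,y)$. With two hidden pixels, no positive exponent holds for all priors, however $\varepsilon\le\varepsilon_0$ and $\alpha$ are fixed. The lower bound also covers the noiseless problem of [1], where the iteration acts on the hidden pixels only. Indeed, the objective still splits as in Step 1 of the proof of Proposition 4.

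**Scope of the results.** Both exceptional sets in Proposition 1 are needed when $\dim\ker A=1$. The mixture in the introduction, placed on the hidden coordinate, gives an exceptional noise level. For $d=2$, $Ax=a$ and $y=0$, the likelihood only adds $-a^2/(2\sigma^2)$ to the objective. The proof of Proposition 4 then applies, so this observation is exceptional at every $\varepsilon\le\varepsilon_0$. The constant in Proposition 1 depends on $(\varepsilon,y)$.

The lower bounds are worst-case statements, and we make no claim that natural image priors have flat modes. The times $t_i$ decrease very quickly, so $N(\varepsilon)$ grows slowly and our priors are much wider than $\sqrt{\varepsilon_0}$. The densities in cases (a) and (c) are unbounded near a hyperplane. We do not know whether (14) with $N(\varepsilon)\to\infty$ can hold for a single prior that is both smooth and compactly supported.
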